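\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Vt}{V^{\mathrm{thr}}}

\title{Thresholds versus Mixtures: The worst-case loss in a mean field type impulse control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

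\begin{document}
\maketitle

\begin{abstract}
We study the cooperative long term average harvesting problem of Christensen, Neumann and Sohr, in which a one-dimensional diffusion with unimodal drift $\mu$ is cut back to a fixed level and the price decreases with the long-run mean stock. For every such drift we compute the supremum, over all other data, of the ratio between the optimal value and the value of the best threshold strategy. If the per capita growth rate $\mu(x)/x$ is nonincreasing up to the mode of $\mu$, the supremum is the largest factor by which a chord of the rising part of $\mu$ exceeds $\mu$. It is then at most $2$, and the ratio is at most $25/16$ for convex price functions. Both constants are sharp. For every other unimodal drift the supremum is infinite. In particular, thresholds are optimal for all data exactly when $\mu$ is concave up to its mode. Under a weak Allee effect the ratio is unbounded for each single volatility permitted by the model, even with convex prices.
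\end{abstract}

\section{Introduction}

Mean field games \cite{LL,HMC} describe a large population of competing agents who interact through an aggregate of their states. If the agents agree on a common strategy instead, one obtains a mean field type control problem; see \cite{CDL} for a comparison. Explicit solutions are rare in both theories. An exception is formed by long term average problems for one-dimensional diffusions with singular or impulse controls \cite{CF,CDF,CNS,HSZ}, where the solution is typically described by one or two critical levels.

The model considered here is due to Christensen, Neumann and Sohr \cite{CNS}. It builds on the stochastic Faustmann problem \cite{Alv,Wil}: the volume of a forest stand follows a diffusion, and each cut has a fixed cost and resets the volume to a given level. Two price mechanisms are treated in \cite{CNS}. If the price depends on the average harvesting rate, then a unimodal drift and conditions at the boundaries suffice for a threshold strategy to solve the cooperative problem \cite[Theorem 5.1]{CNS}. Helmes, Stockbridge and Zhu \cite{HSZ} have since obtained such a result with a freely chosen restart level, running rewards and non-stationary strategies. If the price depends on the mean stock, then optimality of a threshold is obtained in \cite[Theorem 7.7]{CNS} under a further hypothesis \cite[Assumption 7.6]{CNS}. It requires each member of a two-parameter family of Lagrangians to have a unique critical point, which must be a nondegenerate global maximum. This second mechanism is not covered by \cite{HSZ}.

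We determine how much of this theorem survives without the further hypothesis. Let $V$ be the cooperative value and $\Vt$ the value of the best threshold strategy. For a unimodal drift $\mu$ with mode $y_1$, let $\Lambda(\mu)$ be the supremum of $V/\Vt$ over the volatility, the restart level, the fixed cost and the decreasing price function, subject to the assumptions of Section \ref{sec:model}. Our main result, Theorem \ref{thm:main}, is the formula
\[
\Lambda(\mu)=
\begin{cases}
\displaystyle\sup_{0<x\le y_1}\frac{\operatorname{cav}\mu(x)}{\mu(x)}\in[1,2] &\text{if $\mu(x)/x$ is nonincreasing on $(0,y_1]$,}\\[2ex]
\infty&\text{otherwise,}
\end{cases}
\]
where $\operatorname{cav}\mu$ is the least concave majorant of $\mu$ on $(0,y_1]$. So the hypothesis can be dropped for all data if and only if $\mu$ is concave on $(0,y_1]$. If only the per capita growth rate is nonincreasing, a threshold still earns half of the optimal value, and $16/25$ of it when the price function is convex. Neither fraction can be improved. If the per capita growth rate increases somewhere below the mode, however slightly, no positive fraction is guaranteed. No drift has a worst case strictly between $2$ and $\infty$.

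The lower bounds in this formula use volatilities with a very concentrated speed measure, but the dichotomy does not depend on them. For every single diffusion of our class with a natural boundary at $0$, the worst case over the economic data is again at most $2$ or infinite (Theorem \ref{thm:fixed}). Under a weak Allee effect there are a restart level, a fixed cost and a truncated linear price function for which all thresholds lose money, while a strategy with two thresholds is profitable (Theorem \ref{thm:linear}).

Several tools are borrowed. The Lagrange approach and the unimodality in Lemma \ref{lem:basic}(i) come from \cite{CNS}. That one constraint calls for mixing two simple policies is classical for Markov decision processes \cite{BR}; related ideas are ironing \cite{Mye} and the reduction of constrained stopping problems to finitely supported laws \cite{AKKK}. The bound $\operatorname{cav}\mu\le2\mu$ for nondecreasing $\mu$ with nonincreasing $\mu(x)/x$ is a standard fact on quasiconcave functions \cite[Chapter 2]{BS}. For single-agent singular control, conditions that are necessary and sufficient for a barrier to be optimal are given in \cite{Bar}. We are not aware of earlier upper or lower bounds for the loss of threshold strategies in the present problem.

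Section \ref{sec:model} fixes the model. Section \ref{sec:prelim} reduces the control problem to mixtures of thresholds, using a verification result proved in Appendix \ref{sec:app}. The upper bounds are derived in Section \ref{sec:upper} and the matching examples in Section \ref{sec:lower}. Section \ref{sec:fixed} treats a fixed volatility, and Section \ref{sec:ex} applies the results to common growth models.

\section{Model and Standing Assumptions}\label{sec:model}

We first recall the problem of \cite[Section 7]{CNS} and then specify the data over which the worst case is taken.

\subsection{The Model}

Without cutting, the volume of a stand is a diffusion on $\R_+=(0,\infty)$,
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t .
\]
Its scale density is $s(x)=\exp(-\int^x2\mu/\sigma^2)$, and its speed measure $M$ has density $m=2/(\sigma^2s)$. A cut moves the process to $y_0>0$ and costs $K>0$. An \emph{admissible strategy} is an increasing sequence $R=(\tau_n)_{n\in\N}$ of stopping times tending to infinity for which the controlled process satisfies $X^R_{\tau_n-}\ge y_0$. The \emph{threshold strategy} $R(y)$, $y>y_0$, cuts whenever the process is in $[y,\infty)$.

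For an initial state $x$ and a price function $\varphi$, the mean stock and the cooperative reward are
\begin{align*}
z_x(R)&=\liminf_{T\to\infty}\frac1T\,\E_x\int_0^TX^R_t\,dt,\\
J_x(R)&=\liminf_{T\to\infty}\frac1T\,\E_x\sum_{n:\tau_n\le T}\Big(\varphi(z_x(R))\,(X^R_{\tau_n-}-y_0)-K\Big).
\end{align*}
As in \cite{CNS}, the price is a constant determined by the long-run stock. Only stationary strategies, which repeat one non-lattice stopping time of finite mean, are considered there. Our upper bounds hold for all admissible strategies, and our lower bounds use only stationary ones. So all results hold for either class. We put
\[
V=\sup_{R\text{ admissible}}J_x(R),\qquad \Vt=\sup_{y>y_0}J_x(R(y)).
\]
It is shown in Section \ref{sec:prelim} that both numbers are positive, finite and independent of $x$.

\subsection{Assumptions}

The following conditions are in force unless we say otherwise.

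\begin{assumption}\label{ass}
\begin{enumerate}
\item The drift $\mu$ is locally Lipschitz and negative for large $x$. For some $y_1>0$ it is positive and nondecreasing on $(0,y_1]$ and strictly decreasing on $[y_1,\infty)$.
\item The volatility $\sigma$ is positive and locally Lipschitz, and
\[
\int_0^1s(x)\,dx=\infty,\qquad\lim_{x\to\infty}s(x)=\infty,\qquad\int_{\R_+}(1+x)\,M(dx)<\infty .
\]
\item We have $y_0\in(0,y_1]$ and $K>0$, and $\varphi:[0,\infty)\to\R_+$ is continuously differentiable and strictly decreasing.
\end{enumerate}
\end{assumption}

A volatility satisfying the second condition is called \emph{compatible} with $\mu$. One always exists, see Section \ref{sec:lower}. The process $X$ is then positively recurrent with a finite stationary mean $z_2$. Since $X^R\le X$ by pathwise comparison, $z_x(R)\le z_2$ for every $R$.

Up to the explicit regularity, these are Assumptions 2.1 and 7.2 of \cite{CNS}, except that we allow $0$ to be a natural boundary as well as an entrance boundary. Theorem \ref{thm:main} holds with either type prescribed, whenever the drift admits that type.

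\begin{defn}
The \emph{loss} $\Lambda(\mu,\sigma)$ is the supremum of $V/\Vt$ over all $(y_0,K,\varphi)$ as in Assumption \ref{ass}, and $\Lambda(\mu)$ is the supremum of $\Lambda(\mu,\sigma)$ over all compatible $\sigma$. The drift is \emph{compensatory} if $\mu(x)/x$ is nonincreasing on $(0,y_1]$. Its \emph{chord ratio} is
\[
\Gamma(\mu)=\sup_{0<x_1<x_2<x_3\le y_1}\frac{(x_3-x_2)\mu(x_1)+(x_2-x_1)\mu(x_3)}{(x_3-x_1)\,\mu(x_2)} .
\]
\end{defn}

The term compensatory is taken from bioeconomics \cite{Cla}. The chord ratio is the supremum of $\operatorname{cav}\mu/\mu$ from the introduction. We have $\Gamma(\mu)\ge1$, with equality exactly when $\mu$ is concave on $(0,y_1]$, and a positive concave function on $(0,y_1]$ is compensatory. For compensatory $\mu$ we have $\mu(x_1)\le\mu(x_2)$ and $\mu(x_3)\le\mu(x_2)x_3/x_2$. Since $(x_2-x_1)/(x_3-x_1)\le x_2/x_3$, this gives $\Gamma(\mu)\le2$.

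\section{Preliminaries}\label{sec:prelim}

In this section we express the problem through two averages of the speed measure. We have $(1/s)'=\mu m$. Thus $1/s$ increases near $0$, and $\int_0^1s=\infty$ forces $1/s(0+)=0$. Hence
\begin{equation}\label{eq:scale}
\int_0^u\mu\,dM=\frac1{s(u)}>0\quad(u>0),\qquad \int_0^\infty\mu\,dM=0 .
\end{equation}
Define the $C^1$ functions
\[
\bar x(u)=\frac{\int_0^ux\,M(dx)}{M(0,u]},\qquad
\bar\mu(u)=\frac{\int_0^u\mu\,dM}{M(0,u]},\qquad
r(u)=\frac{\bar\mu(u)}{\bar x(u)} .
\]
They are the mean stock, the yield and the yield per unit of stock of the process reflected downwards at $u$, and they do not depend on $y_0$. By Feller's test and \eqref{eq:scale}, the boundary $0$ is natural if $\int_0^1du/\bar\mu(u)=\infty$ and entrance otherwise.

Let $T_y=\inf\{t\ge0:X_t\ge y\}$. For $f\ge0$ and $y\ge y_0$, the Green function of $X$ \cite[Chapter 15.3]{KT} gives $\E_{y_0}\int_0^{T_y}f(X_t)dt=\int_{y_0}^ys(u)\int_0^uf\,dM\,du$. Therefore
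\begin{equation}\label{eq:xi}
\xi(y):=\E_{y_0}T_y=\int_{y_0}^y\frac{du}{\bar\mu(u)},\qquad
\eta(y):=\E_{y_0}\int_0^{T_y}X_t\,dt=\int_{y_0}^y\frac{\bar x(u)}{\bar\mu(u)}\,du .
\end{equation}
By the renewal reward theorem, the mean stock, harvesting rate, cutting frequency and reward of $R(y)$ are
\begin{equation}\label{eq:zhj}
z(y)=\frac{\eta(y)}{\xi(y)},\quad h(y)=\frac{y-y_0}{\xi(y)},\quad j(y)=\frac1{\xi(y)},\quad H(y)=\varphi(z(y))h(y)-Kj(y).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item We have $0<\bar\mu\le\mu(y_1)$, and $\bar\mu(u)\ge\min\{\bar\mu(a),\bar\mu(b)\}$ for $a\le u\le b$.
\item The functions $\bar x$ and $z$ are strictly increasing, $z<\bar x$ on $(y_0,\infty)$, and $0<h\le\mu(y_1)$. Both $z$ and $h$ extend continuously to $[y_0,\infty]$, with $z(y_0)=z_1:=\bar x(y_0)$, $z(\infty)=z_2$ and $h(\infty)=0$. The function $j$ decreases from $j(y_0)=\infty$ to $j(\infty)=0$.
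\item The derivative $r'(u)$ has the sign of $\mu(u)/u-r(u)$. If $\mu$ is compensatory, then $r$ is nonincreasing on $\R_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bounds follow from \eqref{eq:scale}. As in \cite[Lemma 2.6]{CNS}, $\bar\mu'(u)$ has the sign of $I(u)=\int_0^u(\mu(u)-\mu(x))M(dx)$. We have $I\ge0$ on $(0,y_1]$ and $I'(u)=\mu'(u)M(0,u]\le0$ a.e.\ on $(y_1,\infty)$. So $\bar\mu$ first rises and then falls.

(ii) Clearly $\bar x$ increases strictly to $z_2$, and $\bar\mu(\infty)=0$ by \eqref{eq:scale}. The numbers $z(y)$ and $h(y)$ are the averages of $\bar x$ and $\bar\mu$ over $[y_0,y]$ with respect to the measure $du/\bar\mu(u)$, which has infinite mass on $[y_0,\infty)$. All claims follow.

(iii) The number $r(u)$ is the average of $\mu(x)/x$ over $(0,u]$ with respect to $xM(dx)$, which gives the sign of $r'$. If $\mu$ is compensatory, then $\mu(x)/x$ is nonincreasing on the whole interval $\{\mu>0\}$, so $\mu(u)/u\le r(u)$ there. Elsewhere $\mu(u)/u\le0<r(u)$.
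\end{proof}

For a probability measure $\omega$ on $[y_0,\infty]$ write $\omega(f)=\int f\,d\omega$ and
\[
\Psi(\omega)=\varphi(\omega(z))\,\omega(h)-K\omega(j)\in[-\infty,\infty).
\]
One may think of $\omega$ as the shares of time, or of the population, assigned to the thresholds. Mixtures of two thresholds need no external randomization. For $y_0<a<b$ and $t_0>0$, let $\tau=T_a$ on $\{T_a\le t_0\}$ and $\tau=T_b$ otherwise. We call the stationary strategy repeating $\tau$ a \emph{two-threshold strategy}. Under $\Pro_{y_0}$ the times $T_a$ and $T_b$ have no atoms, because $X_t$ has a density. So $\tau$ is non-lattice, and by the choice of $t_0$ the variable $Y=X_\tau$ can be given any law charging both $a$ and $b$. The strong Markov property at $T_a$ gives $\E_{y_0}\tau=\E\xi(Y)$ and $\E_{y_0}\int_0^\tau X_tdt=\E\eta(Y)$. By the renewal reward theorem,
\begin{equation}\label{eq:two}
z_x(R)=\frac{\E\eta(Y)}{\E\xi(Y)}=\omega(z),\qquad
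J_x(R)=\frac{\varphi(\omega(z))(\E Y-y_0)-K}{\E\xi(Y)}=\Psi(\omega),
\end{equation}
where $\omega(dy)=\xi(y)\Pro(Y\in dy)/\E\xi(Y)$. Every two-point measure on $(y_0,\infty)$ arises in this way.

General strategies are handled by the following result, which is proved in Appendix \ref{sec:app}.

\begin{proposition}\label{prop:ver}
Let $\kappa>0$, $\lambda\ge0$ and $\rho\in\R$ satisfy $h-\kappa j\le\rho+\lambda z$ on $(y_0,\infty)$. Then for every admissible $R$ and every $x$,
\[
\liminf_{T\to\infty}\frac1T\,\E_x\sum_{n:\tau_n\le T}(X^R_{\tau_n-}-y_0-\kappa)\le\rho+\lambda z_x(R).
\]
\end{proposition}

\begin{proposition}\label{prop:red}
We have $V=\max_\omega\Psi(\omega)\ge\Vt>0$. For a maximizer $\omega$ put
\begin{gather*}
z_0=\omega(z),\quad h_0=\omega(h),\quad j_0=\omega(j),\quad p=\varphi(z_0),\quad\kappa=K/p,\\
w=h-\kappa j,\quad w_0=\omega(w),\quad\lambda=-\varphi'(z_0)h_0/p,\quad\rho=w_0-\lambda z_0 .
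\end{gather*}
Then $V=pw_0$, $\lambda\ge0$, the support of $\omega$ is a compact subset of $(y_0,\infty)$, and
\begin{equation}\label{eq:foc}
w(y)\le\rho+\lambda z(y)\quad\text{for all }y>y_0,\text{ with equality on the support of }\omega .
\end{equation}
\end{proposition}

\begin{proof}
Since $H(y)\ge(\varphi(z_2)(y-y_0)-K)/\xi(y)$, we have $\Vt>0$. By Lemma \ref{lem:basic}(ii), $\Psi$ is upper semicontinuous on a weakly compact set. So it has a maximizer $\omega$, and $\Psi(\omega)=pw_0\ge\Vt$. In particular $j_0<\infty$.

For $y\in(y_0,\infty]$, the right derivative of $t\mapsto\Psi((1-t)\omega+t\delta_y)$ at $0$ equals $p\,(w(y)-\rho-\lambda z(y))$, and it is nonpositive. This is the inequality in \eqref{eq:foc}. Its two sides have the same $\omega$-integral, so $\omega$ is carried by the set where they agree. This set stays away from $y_0$ because $w(y_0+)=-\infty$, and from $\infty$ because $w(\infty)=0<w_0\le\rho+\lambda z_2$. Hence it is compact, and \eqref{eq:foc} follows.

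Some probability measure $\omega'$ on the two extreme points of the support satisfies $\omega'(z)=z_0$. By \eqref{eq:foc}, $\Psi(\omega')=p\,\omega'(w)=pw_0$. So $V\ge\max\Psi$ by \eqref{eq:zhj} and \eqref{eq:two}.

Conversely, let $J_x(R)>0$ and put $\zeta=z_x(R)$ and $\tilde w=h-Kj/\varphi(\zeta)$. As $\tilde w$ is bounded above and $\tilde w(y_0+)=-\infty$, we have $\tilde w\le\tilde\lambda(z-z_1)$ for some $\tilde\lambda>0$. Proposition \ref{prop:ver} then shows that $\zeta>z_1$. The function $\Omega(c)=\sup\{\nu(\tilde w):\nu(z)\le c\}$, with $\nu$ ranging over probability measures, is finite, concave and nondecreasing on $(z_1,\infty)$, and $\tilde w(y)\le\Omega(z(y))$. Proposition \ref{prop:ver}, applied to a supporting line of $\Omega$ at $\zeta$, gives $J_x(R)\le\varphi(\zeta)\Omega(\zeta)$. Finally, $\nu(z)\le\zeta$ implies $\varphi(\zeta)\nu(\tilde w)\le\Psi(\nu)$, because $\varphi$ decreases. So $J_x(R)\le\max\Psi$.
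\end{proof}

\section{Upper Bounds for the Loss}\label{sec:upper}

We now bound $V/\Vt$ when $r$ is nonincreasing. By Lemma \ref{lem:basic}(iii), this covers compensatory drifts with any compatible volatility. There is nothing to prove unless $V>\Vt$, so we assume this in the proofs.

We keep the notation of Proposition \ref{prop:red}. Let $a$ and $b$ be the smallest and the largest point in the support of $\omega$, and let $\bar y\in[a,b]$ be the threshold with $z(\bar y)=z_0$. Put
\[
U=\rho\xi+\lambda\eta,\qquad D(y)=U(y)-(y-y_0-\kappa)=\xi(y)\big(\rho+\lambda z(y)-w(y)\big).
\]
By \eqref{eq:foc}, $D\ge0$ and $D(a)=D(b)=0$. Since $pw(\bar y)=H(\bar y)<V=pw_0$, we have $D(\bar y)>0$, and so $a<\bar y<b$. We record that
\begin{equation}\label{eq:U}
U'=\frac{\rho+\lambda\bar x}{\bar\mu}=\frac\rho{\bar\mu}+\frac\lambda r,\qquad U'(a)=U'(b)=1,\qquad y-y_0-\kappa=U(a)+y-a .
\end{equation}
The decisive point is the sign of $\rho$. It prevents the fixed cost from consuming the profit of the thresholds between $a$ and $b$.

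\begin{lemma}\label{lem:key}
If $r$ is nonincreasing and $V>\Vt$, then $\rho>0$ and $w\ge\max\{\rho,\lambda z\}$ on $[a,b]$.
\end{lemma}

\begin{proof}
The mean value theorem for $D$ yields $a<u_1<\bar y<u_2<b$ with $U'(u_1)>1>U'(u_2)$. Hence
\[
\bar\mu(u_1)<\rho+\lambda\bar x(u_1)\le\rho+\lambda\bar x(u_2)<\bar\mu(u_2).
\]
If $\rho\le0$, this gives $\rho/\bar\mu(u_1)\le\rho/\bar\mu(u_2)$. As also $\lambda/r(u_1)\le\lambda/r(u_2)$, we would get $U'(u_1)\le U'(u_2)$. So $\rho>0$.

Both summands of $U'$ are therefore nonnegative, and each is at most $1$ at $a$ and at $b$. By Lemma \ref{lem:basic}(i) and the monotonicity of $r$, we obtain $\rho\xi'=\rho/\bar\mu\le1$ and $\lambda\eta'=\lambda/r\le1$ on all of $[a,b]$. For $y\in[a,b]$, \eqref{eq:U} now gives
\[
y-y_0-\kappa=\rho\xi(a)+\lambda\eta(a)+y-a\ge\max\{\rho\xi(y),\lambda\eta(y)\}.
\]
Divide by $\xi(y)$.
\end{proof}

\begin{thm}\label{thm:upper}
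Let Assumption \ref{ass} hold and let $r$ be nonincreasing. Then $V\le\min\{2,\Gamma(\mu)\}\,\Vt$.
\end{thm}

\begin{proof}
Lemma \ref{lem:key} gives $V=p(\rho+\lambda z_0)\le2pw(\bar y)=2H(\bar y)$. It remains to treat $\Gamma=\Gamma(\mu)<\infty$. The function $\ell(x)=\rho+\lambda x$ is positive and nondecreasing. We claim that
\begin{equation}\label{eq:chord}
\ell(x')\le\mu(x')\text{ and }\ell(x'')\le\mu(x'')\quad\Longrightarrow\quad\ell\le\Gamma\mu\text{ on }[x',x''].
\end{equation}
At points $x\ge y_1$ of this interval, $0<\ell(x)\le\ell(x'')\le\mu(x'')\le\mu(x)$. So we may assume $x'<y_1$ and replace $x''$ by $\min\{x'',y_1\}$. Then $\ell$ lies below a chord of $\mu$ over a subinterval of $(0,y_1]$, which proves \eqref{eq:chord}.

Let $A(u)=\int_0^u(\ell-\mu)\,dM$. Since $U'(u)=\int_0^u\ell\,dM/\int_0^u\mu\,dM$, we have $A(a)=A(b)=0$. We show that $U'(u)\le\Gamma$ for $u\in(a,b)$. If $A(u)\le0$, then $U'(u)\le1$. If $A(u)>0$, then $A(b)=0$ provides $x''\in(u,b)$ with $\ell(x'')\le\mu(x'')$, and $A(a)=0$ provides $x'\in(0,a]$ with $\ell(x')\le\mu(x')$. By \eqref{eq:chord} and \eqref{eq:scale},
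\[
\int_0^u(\ell-\Gamma\mu)\,dM\le\int_0^a(\ell-\Gamma\mu)\,dM=\frac{1-\Gamma}{s(a)}\le0,
\]
so again $U'(u)\le\Gamma$. Because $U(a)>0$, it follows that
\[
w_0\,\xi(\bar y)=U(\bar y)\le U(a)+\Gamma(\bar y-a)\le\Gamma(\bar y-y_0-\kappa)=\Gamma w(\bar y)\xi(\bar y).
\]
Thus $V\le\Gamma H(\bar y)$.
\end{proof}

So far we have compared the optimum only with the threshold that produces the same price. For a convex price function it pays to use other thresholds as well.

\begin{thm}\label{thm:convex}
Let Assumption \ref{ass} hold, let $r$ be nonincreasing and let $\varphi$ be convex. Then $V\le\frac{25}{16}\Vt$.
\end{thm}

\begin{proof}
We first compare cutting frequencies:
\begin{equation}\label{eq:j}
j(a)\ge j_0\ge j(y)\qquad\text{for }y\ge\bar y .
\end{equation}
The first inequality holds because $j$ decreases. For the second, let $c=\bar x(\bar y)>z_0$. The function $\eta-c\xi$ has derivative $(\bar x-c)/\bar\mu$, so it is minimal at $\bar y$. Hence $z-c\ge(z_0-c)\xi(\bar y)j$ on $(y_0,\infty)$. Integrating with respect to $\omega$ and dividing by $z_0-c<0$ gives $1\le\xi(\bar y)j_0$, which proves \eqref{eq:j}.

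Put $e(y)=\lambda(z(y)-z_0)$. By convexity, $\varphi(z(y))\ge p\,(1-e(y)/h_0)$. For $y=a$ and for $y\ge\bar y$ we have $e(y)j(y)\le e(y)j_0$ by \eqref{eq:j}. Using $h=w+\kappa j$, we obtain for these $y$
\begin{equation}\label{eq:Hlow}
\frac{H(y)}p\ge w(y)-\frac{e(y)}{h_0}\big(w(y)+\kappa j_0\big).
\end{equation}
Let $\Delta=(V-\Vt)/p$. We must show $\Delta\le\frac9{25}w_0$. Note that $h_0=w_0+\kappa j_0\ge w_0\ge\rho>0$. At $a$ and $b$ we have $w=w_0+e$, so the right side of \eqref{eq:Hlow} equals $w_0-e^2/h_0$. Since $|e(a)|\le\lambda z_0=w_0-\rho$, this gives
\[
\Delta\le\frac{(w_0-\rho)^2}{h_0},\qquad\Delta\le\frac{e(b)^2}{h_0}.
\]
If $e(b)\le\rho/2$, then $\Delta\le w_0/4$ and we are done. Otherwise choose $y\in(\bar y,b)$ with $e(y)=\rho/2$. Lemma \ref{lem:key} gives $w(y)\ge\lambda z(y)=w_0-\rho/2$, and the coefficient of $w(y)$ in \eqref{eq:Hlow} is positive. Therefore
\[
\frac{H(y)}p\ge w_0-\frac\rho2-\frac\rho{2h_0}\Big(h_0-\frac\rho2\Big)=w_0-\rho+\frac{\rho^2}{4h_0}.
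\]
With $\alpha=\rho/w_0$ and $\gamma=w_0/h_0$, both in $(0,1]$, we have shown
\[
\frac\Delta{w_0}\le\min\Big\{\gamma(1-\alpha)^2,\ \alpha-\frac{\gamma\alpha^2}4\Big\}.
\]
For $\alpha\ge2/5$ the first term is at most $9/25$. For $\alpha\le2/5$, average the two terms with weights $1/10$ and $9/10$. The result is affine in $\gamma$. It equals $\frac9{10}\alpha$ at $\gamma=0$ and $\frac1{10}+\frac7{10}\alpha-\frac18\alpha^2$ at $\gamma=1$. Both expressions increase on $[0,2/5]$ and equal $9/25$ at $\alpha=2/5$.
\end{proof}

\section{The Worst-Case Loss}\label{sec:lower}

To obtain matching examples we keep the drift fixed and prescribe the speed measure. Let $m$ be positive and locally Lipschitz with $\int(1+x+|\mu|)m\,dx<\infty$ and $\int\mu m\,dx=0$. As $\mu$ changes sign once, from positive to negative, we may define
\begin{equation}\label{eq:recipe}
q(x)=\int_0^x\mu(u)m(u)\,du>0,\qquad\sigma=\sqrt{2q/m}.
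\end{equation}
Then $2\mu/\sigma^2=q'/q$. So the diffusion has scale density $1/q$, which tends to infinity, and speed density $m$. The volatility is compatible as soon as $\int_0^1dx/q(x)=\infty$. This holds if $m$ is bounded near $0$, so every drift has a compatible volatility.

We will let the speed measure concentrate near three points, with masses of different orders. Fix $0<x_1<y_0<x_2<x_3\le y_1$ and put $\hat x(u)=\max\{x_i:x_i\le u\}$ for $u\ge y_0$. The \emph{step model} is given by
\[
\xi_*(y)=\int_{y_0}^y\frac{du}{\mu(\hat x(u))},\qquad\eta_*(y)=\int_{y_0}^y\frac{\hat x(u)}{\mu(\hat x(u))}\,du .
\]
From these we define $z_*,h_*,j_*,H_*$ and $\Psi_*$ as in Section \ref{sec:prelim}. The function $z_*$ is nondecreasing, $h_*\le\mu(y_1)$, and
\begin{equation}\label{eq:ends}
(z_*,h_*)(x_2)=(x_1,\mu(x_1)),\qquad\lim_{L\to\infty}(z_*,h_*)(L)=(x_3,\mu(x_3)).
\end{equation}

\begin{lemma}\label{lem:step}
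Let $\sigma_0$ be compatible and $L>x_3$. There are compatible volatilities $\sigma_n$, equal to $\sigma_0$ outside a compact subset of $\R_+$, whose values satisfy
\[
\liminf_{n\to\infty}V_n\ge\Psi_*(\omega),\qquad
\limsup_{n\to\infty}\Vt_n\le\max\Big\{\sup_{y_0<y\le L}H_*(y),\ \mu(y_1)\varphi(z_*(L))\Big\}
\]
for all $K$ and $\varphi$ and all two-point measures $\omega$ on $(y_0,L]$.
\end{lemma}

\begin{proof}
Let $M_0$ and $m_0$ belong to $\sigma_0$. For integers $n\ge2/x_1$ choose Lipschitz probability densities $\beta_{i,n}$ supported in $[x_i-1/n,x_i]$. Choose a further one, $\beta$, with compact support in $(L,\infty)\cap\{\mu<0\}$. Put
\[
m_n=m_0+n\beta_{1,n}+n^2\beta_{2,n}+n^3\beta_{3,n}+c_n\beta,
\]
where $c_n>0$ is determined by $\int\mu m_n\,dx=0$, and define $\sigma_n$ by \eqref{eq:recipe}. By \eqref{eq:scale}, both $m_n$ and $q_n$ agree with their counterparts for $\sigma_0$ outside a compact interval containing all the supports. So $\sigma_n=\sigma_0$ there, and $\sigma_n$ is compatible.

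Let $u\in[y_0,L]$ and $\hat x(u)=x_i$. For $f(x)=1$, $x$ and $\mu(x)$ we have $n^{-i}\int_0^ufm_n\,dx\to f(x_i)$. Hence $\bar x_n(u)\to\hat x(u)$ and $\bar\mu_n(u)\to\mu(\hat x(u))$. If $B\ge1$ is the mass added on $(0,u]$, then $\int_0^u\mu\,dM_0>0$ implies
\[
\frac1{\bar\mu_n(u)}\le\frac{M_0(\R_+)+B}{\mu(x_1/2)B}\le\frac{M_0(\R_+)+1}{\mu(x_1/2)} .
\]
Also $\bar x_n(u)\le L$. By \eqref{eq:xi} and dominated convergence, $\xi_n\to\xi_*$ and $\eta_n\to\eta_*$ uniformly on $[y_0,L]$.

Thus $V_n\ge\Psi_n(\omega)\to\Psi_*(\omega)$. For thresholds $y\le y_0+K/\varphi(0)$ we have $H_n(y)\le0$. On the rest of $(y_0,L]$, $H_n$ converges uniformly to $H_*$. For $y\ge L$, Lemma \ref{lem:basic}(ii) gives $H_n(y)\le\mu(y_1)\varphi(z_n(L))$.
\end{proof}

The loss becomes unbounded when a mean-preserving spread of the threshold lowers the stock. The spread then sells the same volume per cut at a better price.

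\begin{lemma}\label{lem:spread}
Let $Y$ take two values in $(y_0,\infty)$, put $\bar y=\E Y$ and $c=z(\bar y)$, and suppose that $\E[\eta(Y)-c\xi(Y)]<0$. Then there are $K>0$, $v>0$ and a probability measure $\omega$ on the two values of $Y$ with the following property. For every small $\delta>0$, some price function satisfies
\[
\varphi(c)\le\delta,\qquad\sup_{y>y_0}H(y)\le\delta\mu(y_1),\qquad\Psi(\omega)\ge v .
\]
The same statement holds in the step model.
\end{lemma}

\begin{proof}
Moving a little probability to the larger value gives $Y'$ with $\E Y'>\bar y$ and $\zeta:=\E\eta(Y')/\E\xi(Y')<c$. Let $\omega$ correspond to $Y'$ as in \eqref{eq:two}. Take $K=\bar y-y_0$ and a price function with $\varphi\le1$, $\varphi(\zeta)\ge1-\delta$ and $\varphi(c)\le\delta$. Then $H\le0$ on $(y_0,\bar y]$ and $H\le\delta\mu(y_1)$ on $[\bar y,\infty)$. As $\delta\downarrow0$, $\Psi(\omega)$ tends to $(\E Y'-\bar y)/\E\xi(Y')>0$. We used only that $z$ is nondecreasing and $h\le\mu(y_1)$, and both hold in the step model.
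\end{proof}

\begin{thm}\label{thm:main}
For every drift as in Assumption \ref{ass},
\[
\Lambda(\mu)=\begin{cases}\Gamma(\mu)\in[1,2]&\text{if $\mu$ is compensatory,}\\ \infty&\text{otherwise.}\end{cases}
\]
In particular, $V=\Vt$ for all $(\sigma,y_0,K,\varphi)$ if and only if $\mu$ is concave on $(0,y_1]$. The supremum defining $\Lambda(\mu)$ is unchanged if $\sigma$ must agree with a given compatible $\sigma_0$ outside a compact subset of $\R_+$.
\end{thm}

\begin{proof}
The upper bound for compensatory $\mu$ follows from Lemma \ref{lem:basic}(iii) and Theorem \ref{thm:upper}. The lower bounds use only the volatilities of Lemma \ref{lem:step}, which gives the last assertion.

\emph{The inequality $\Lambda(\mu)\ge\Gamma(\mu)$.} Fix $0<x_1<x_2<x_3\le y_1$, and let $\ell$ be the affine function agreeing with $\mu$ at $x_1$ and $x_3$. Fix $\zeta\in(x_1,x_2)$. As $y_0\uparrow x_2$ we have $z_*(x_3)\to x_2$, so we can choose $y_0\in(x_1,x_2)$ with $z_*(x_3)>\zeta$. For $L>x_3$ let $\omega_L$ be the probability measure on $\{x_2,L\}$ with $\omega_L(z_*)=\zeta$. By \eqref{eq:ends}, $\omega_L(h_*)\to\ell(\zeta)$ as $L\to\infty$.

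For $0<\delta<\mu(x_2)/\mu(y_1)$ choose $\varphi\le1$ with $\varphi(\zeta)\ge1-\delta$ and $\varphi(z_*(x_3))\le\delta$. For $y\le x_3$ we have $H_*(y)\le h_*(y)\le\mu(x_2)$. For $y\ge x_3$ we have $H_*(y)\le\mu(y_1)\varphi(z_*(y))\le\mu(x_2)$. Lemma \ref{lem:step} yields
\[
\Lambda(\mu)\ge\frac{(1-\delta)\,\omega_L(h_*)-K\omega_L(j_*)}{\mu(x_2)} .
\]
Let $K,\delta\downarrow0$, then $L\to\infty$, and then $\zeta\uparrow x_2$. This gives $\Lambda(\mu)\ge\ell(x_2)/\mu(x_2)$, as required.

\emph{Drifts that are not compensatory.} There are $x_2<x_3\le y_1$ with $x_2/\mu(x_2)>x_3/\mu(x_3)$. Choose $c\in(0,x_2)$ so small that
\begin{equation}\label{eq:slopes}
\frac{x_2-c}{\mu(x_2)}>\frac{x_3-c}{\mu(x_3)},
\end{equation}
and choose $x_1\in(0,c)$ and $L>x_3$. The function $F=\eta_*-c\xi_*$ vanishes at $y_0$. Its slopes on $[y_0,x_2]$, $[x_2,x_3]$ and $[x_3,L]$ are $(x_i-c)/\mu(x_i)$ for $i=1,2,3$. The first slope is negative and the second is positive. For $y_0\in(x_1,x_2)$ close to $x_2$ we therefore have $F(x_2)<0<F(x_3)$. So $F(\bar y)=0$, that is $z_*(\bar y)=c$, for some $\bar y\in(x_2,x_3)$.

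By \eqref{eq:slopes}, $F$ is concave and not affine on $[x_2,L]$. The variable $Y$ with values in $\{x_2,L\}$ and mean $\bar y$ thus satisfies $\E F(Y)<F(\bar y)=0$. Take $K$, $v$ and $\varphi$ from Lemma \ref{lem:spread}. Since $z_*(L)\ge c$, Lemma \ref{lem:step} gives $\Lambda(\mu)\ge v/(\delta\mu(y_1))$. Let $\delta\downarrow0$.
\end{proof}

For the sharpness of our constants we use the compensatory drifts
\[
\mu_N(x)=\begin{cases}\max\{1,x\},&x\le N,\\ 2N-x,&x\ge N,\end{cases}\qquad N\ge1 .
\]
Here $\bar\mu=1$ on $(0,1]$, so $0$ is an entrance boundary for every compatible volatility. We also need that a truncated linear price can be smoothed. For $z^\circ,\delta>0$ the function
\begin{equation}\label{eq:smooth}
\varphi_\delta(z)=\tfrac12\Big(1-z/z^\circ+\sqrt{(1-z/z^\circ)^2+4\delta^2}\Big)
\end{equation}
is convex, satisfies Assumption \ref{ass}, and lies between $(1-z/z^\circ)^+$ and $(1-z/z^\circ)^++\delta$.

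\begin{thm}\label{thm:sharp}
We have $\Lambda(\mu_N)=2-1/N$. Over all data as in Assumption \ref{ass} with a compensatory drift, the supremum of $V/\Vt$ is $2$. If $\varphi$ is required to be convex, the supremum is $25/16$. Both statements remain true if $0$ is required to be an entrance boundary.
\end{thm}

\begin{proof}
The least concave majorant of $\mu_N$ on $(0,N]$ is $1+(1-1/N)x$. Its ratio to $\mu_N$ is largest at $x=1$. So $\Gamma(\mu_N)=2-1/N$, and Theorem \ref{thm:main} gives the first two claims.

For convex prices, Theorem \ref{thm:convex} is the upper bound. Let $N>4$ and $0<\varepsilon<1/2$, and consider the step model for $\mu_N$ with $(x_1,y_0,x_2,x_3)=(\varepsilon,1-\varepsilon,1,N)$. On $(y_0,N]$ we have $h_*=1$. For $y\ge N$ we have $y-y_0-\eta_*(y)=\varepsilon(1-\varepsilon)$ and $\xi_*(y)\ge1$, so $h_*(y)\le z_*(y)+\varepsilon$. Since $z(1-z/4)\le1$, all thresholds satisfy
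\[
(1-z_*/4)^+\,h_*\le1+\varepsilon .
\]
Use the price \eqref{eq:smooth} with $z^\circ=4$, and let $L>N$ be so large that $z_*(L)>4$. Lemma \ref{lem:step} gives $\limsup_n\Vt_n\le1+\varepsilon+\delta N$. Let $\omega_L$ be the probability measure on $\{1,L\}$ with $\omega_L(z_*)=3/2$. Then $\liminf_nV_n\ge\frac58\omega_L(h_*)-K\omega_L(j_*)$. Let $K,\delta\downarrow0$ and then $L\to\infty$. By \eqref{eq:ends}, the supremum in question is at least
\[
\frac5{8(1+\varepsilon)}\Big(1+\Big(\frac32-\varepsilon\Big)\frac{N-1}{N-\varepsilon}\Big).
\]
This tends to $25/16$ as $\varepsilon\downarrow0$ and $N\to\infty$.
\end{proof}

\begin{remark}
The examples built from $\mu_N$, $N>1$, satisfy Assumptions 2.1 and 7.2 of \cite{CNS}, and the better strategy is stationary and non-lattice. So Assumption 7.6 cannot be removed from \cite[Theorem 7.7]{CNS}. For the same diffusions, \cite[Theorem 5.1]{CNS} shows that thresholds lose nothing when the price depends on the harvesting rate.
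\end{remark}

\section{A Fixed Volatility}\label{sec:fixed}

We now fix the diffusion and vary only the economic data. The relevant case for population models is that of a natural boundary at $0$. Indeed, $\bar\mu\le\mu$ on $(0,y_1]$, so the boundary is natural whenever $\mu(x)=O(x)$ as $x\downarrow0$.

\begin{thm}\label{thm:fixed}
Let $\mu$ and $\sigma$ be as in Assumption \ref{ass}, and let $0$ be a natural boundary. Then $\Lambda(\mu,\sigma)\le2$ if $r$ is nonincreasing, and $\Lambda(\mu,\sigma)=\infty$ otherwise.
\end{thm}

\begin{proof}
The first case is Theorem \ref{thm:upper}. In the second case the primitives of $1/r$ are not convex on $\R_+$. Since $\eta'=1/r$, there is a two-valued variable $Y$ with mean $\bar y$ such that $\E\eta(Y)-\eta(\bar y)<0$ for all small $y_0$. Neither this difference nor $\E\xi(Y)-\xi(\bar y)$ depends on $y_0$.

The number $c=z(\bar y)$ is the average of $\bar x(u)\le u$ over $[y_0,\bar y]$ with respect to $du/\bar\mu(u)$. This measure has infinite mass near $0$, so $c\to0$ as $y_0\downarrow0$. For small $y_0$ we get
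\[
\E[\eta(Y)-c\xi(Y)]=\E\eta(Y)-\eta(\bar y)-c\big(\E\xi(Y)-\xi(\bar y)\big)<0 .
\]
Lemma \ref{lem:spread} with $\delta\downarrow0$ completes the proof.
\end{proof}

The price functions in Lemma \ref{lem:spread} are close to step functions. This is not needed if the drift has a \emph{weak Allee effect}, by which we mean that $\mu(x)/x$ has a positive limit at $0$ and is strictly increasing on some interval $(0,x^\circ]$. In the first part of the next result the price may vanish; formulas \eqref{eq:zhj} and \eqref{eq:two} remain valid in that case.

\begin{thm}\label{thm:linear}
Let $\mu$ and $\sigma$ be as in Assumption \ref{ass}, and let $\mu$ have a weak Allee effect. For every sufficiently small $y_0$ there are $z^\circ,K>0$ such that, with the price $\varphi(z)=(1-z/z^\circ)^+$, every threshold strategy has negative reward and some two-threshold strategy has positive reward. For these $y_0$ and $K$, the ratio $V/\Vt$ is unbounded over the convex price functions satisfying Assumption \ref{ass}.
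\end{thm}

\begin{proof}
On $(0,x^\circ]$ the average $r(u)$ is bounded away from $0$ and smaller than $\mu(u)/u$. So $r'>0$ there by Lemma \ref{lem:basic}(iii). As $y_0\downarrow0$, for each fixed $y$ we have $\eta(y)\to\eta_0(y):=\int_0^ydu/r(u)<\infty$. We also have $\xi(y)\to\infty$, because $0$ is natural, while differences of values of $\xi$ do not depend on $y_0$.

Put $z^\circ=z(x^\circ)$, which tends to $0$ with $y_0$. The revenue per cut $\Pi(y)=\varphi(z(y))(y-y_0)$ is continuous on $[y_0,\infty)$, vanishes for $y\ge x^\circ$ and satisfies $\Pi(y)\le y$. Moreover,
\[
\lim_{y_0\downarrow0}\Pi(x^\circ/2)=\Big(1-\frac{\eta_0(x^\circ/2)}{\eta_0(x^\circ)}\Big)\frac{x^\circ}2=:3\varepsilon>0 .
\]
For small $y_0<\varepsilon$, the function $\Pi$ therefore attains its maximum at some $\bar y\in(2\varepsilon,x^\circ)$. Let $c=z(\bar y)<z^\circ$.

On $[\varepsilon,x^\circ]$ the continuous functions $\eta''=-r'/r^2<0$ and $\xi''$ do not depend on $y_0$. Hence, for small $y_0$, the function $\eta-c\xi$ is strictly concave on this interval. It vanishes at $\bar y$. The variable $Y$ with values in $\{\varepsilon,x^\circ\}$ and mean $\bar y$ thus has $\zeta:=\E\eta(Y)/\E\xi(Y)<c$. Consequently
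\[
\max\Pi=\varphi(c)(\bar y-y_0)<\varphi(\zeta)(\E Y-y_0).
\]
Take $K$ strictly between these two numbers. The first claim follows from \eqref{eq:zhj} and \eqref{eq:two}. With the price \eqref{eq:smooth} we have $\Vt\le\delta\mu(y_1)$, while the reward of the two-threshold strategy does not decrease. Letting $\delta\downarrow0$ gives the second claim.
\end{proof}

\section{Examples}\label{sec:ex}

The conditions on the drift are easy to check in specific models.

\subsection{Growth laws without loss}

The Richards drift $\mu(x)=gx(1-(x/k)^\nu)$ and the Gompertz drift $\mu(x)=gx\log(k/x)$, with $g,k,\nu>0$, are concave. The case $\nu=1$ is the logistic model of \cite[Section 8]{CNS}. By Theorem \ref{thm:main}, $V=\Vt$ for all data satisfying Assumption \ref{ass}. The supremum $\Vt$ is attained, since $H$ is continuous, $H(y_0+)=-\infty$ and $H(\infty)=0<\Vt$. So a threshold is optimal among all admissible strategies, and no condition on critical points has to be verified.

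\subsection{A growth law whose loss jumps from one to infinity}

Consider
\[
dX_t=X_t(1-X_t)(1+\alpha X_t)\,dt+\beta X_t\,dW_t,\qquad\alpha\ge0,\quad0<\beta^2<2 .
\]
The derivative $\mu'(x)=1+2(\alpha-1)x-3\alpha x^2$ has exactly one positive zero. Near $0$, the densities $s$ and $m$ are of order $x^{-2/\beta^2}$ and $x^{2/\beta^2-2}$. At infinity, $1/s$ and $m$ decay at least exponentially. So the first two parts of Assumption \ref{ass} hold.

For $\alpha\le1$ we have $\mu''(x)=2(\alpha-1)-6\alpha x\le0$. For $\alpha>1$ the per capita growth rate $(1-x)(1+\alpha x)$ increases strictly near $0$. By Theorems \ref{thm:main} and \ref{thm:linear}, for every permitted $\beta$,
\[
\Lambda(\mu,\sigma)=\begin{cases}1,&\alpha\le1,\\ \infty,&\alpha>1.\end{cases}
\]

\appendix
\section{Verification for the Auxiliary Control Problem}\label{sec:app}

We prove Proposition \ref{prop:ver} by a verification argument of the kind used in \cite[Appendix A]{CNS}. The obvious test function $\rho\xi+\lambda\eta$ can be unbounded below near a natural boundary. We modify it there, so that no transversality condition on the strategies is needed.

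\begin{proof}[Proof of Proposition \ref{prop:ver}]
Fix $\delta>0$ and put $C_0=|\rho|+\delta+1$. Choose $\varepsilon\in(0,y_0)$ with $C_0M(0,\varepsilon]\le\delta M(0,y_0]$. Let $\chi:\R_+\to[0,1]$ be continuous, equal to $1$ near $0$ and equal to $0$ on $[\varepsilon,\infty)$. For $y\in\R_+$ define
\[
f(y)=\rho+\lambda y+\delta-C_0\chi(y),\qquad G(y)=\int_{y_0}^ys(u)\int_0^uf\,dM\,du .
\]
Then $G\in C^2$, $G(y_0)=0$ and $\frac12\sigma^2G''+\mu G'=f$. By the choice of $\varepsilon$ and the hypothesis,
\begin{equation}\label{eq:G}
G(y)\ge\rho\xi(y)+\lambda\eta(y)\ge y-y_0-\kappa\qquad(y\ge y_0).
\end{equation}
Near $0$ we have $f<0$ and hence $G'<0$. So $G\ge-C$ on $\R_+$ for some constant $C$.

Let $S_t=\sum_{\tau_n\le t}(X^R_{\tau_n-}-y_0)$ be the harvested volume and $n_t$ the number of cuts up to time $t$. The local martingale $X^R_t+S_t-x-\int_0^t\mu(X^R_u)du$ is bounded below on bounded time intervals, so it is a supermartingale. Therefore
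\begin{equation}\label{eq:moment}
\E_x[X^R_t+S_t]\le x+\mu(y_1)t .
\end{equation}
We claim that for every $T>0$,
\begin{equation}\label{eq:final}
\E_x[S_T-\kappa n_T]\le C+G(x)+(\rho+\delta)T+\lambda\,\E_x\int_0^TX^R_t\,dt .
\end{equation}
If $\E_xn_T=\infty$, the left side is $-\infty$ by \eqref{eq:moment}. Otherwise consider
\[
Z_t=G(X^R_t)-G(x)+\sum_{n:\tau_n\le t}G(X^R_{\tau_n-})-\int_0^tf(X^R_u)\,du,
\]
which is a local martingale by It\^o's formula. On $[0,T]$ it is bounded below by
\[
-C-G(x)-\kappa n_T-\int_0^T(|\rho|+\delta+\lambda X^R_t)\,dt,
\]
and this variable is integrable by \eqref{eq:moment}. Fatou's lemma gives $\E_xZ_T\le0$. Together with \eqref{eq:G}, $G\ge-C$ and $f(y)\le\rho+\delta+\lambda y$, this proves \eqref{eq:final}. Divide by $T$, take the lower limit as $T\to\infty$, and let $\delta\downarrow0$.
\end{proof}

\end{document}
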